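# Sharp Limits of Supervised Matrix Completion with Random Linear Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Labels are often available when features are not, and Huang et al. proposed using them to complete the feature matrix. Their error bound decays as the inverse square root of the sampling rate $p$ and shows no gain from the labels. We determine how far it can be improved.

Consider noiseless entries of an $n\times d$ matrix with rank at most $r$, trace norm at most $1$, and row and column leverage scores at most $1/L_1$ and $1/L_2$. Each row has $q<r$ real labels generated by hidden Gaussian linear models. Suppose $p\min(L_1,L_2)$ tends to infinity and exceeds a large constant times $\log\max(2,n/L_1,d/L_2)$. Then the minimax squared error is at most
$$(1+o(1))\left[(1-p)^{L_1}+c_q(1-p)^{(q+1)L_2}\right],$$
where $c_0=1$ and $c_q=\binom r{q+1}/r^2$ for $q\ge1$. This is asymptotically exact for $q=0$. For $q\ge1$ and $n\ge2rL_1$, each term is necessary, including its constant.

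In a similar regime we find the sharp threshold for exact recovery. For tall matrices of small rank and coherence, $q$ labels divide the required number of entries by $q+1$. The results are information-theoretic and do not involve the condition number.

## 1 Introduction

A table of medical records may contain every patient's outcome but only some of the test results. Since the outcome depends on the tests, it should help in filling the gaps. To decide how many measurements to pay for, one needs to know how large this help is.

Huang et al. [1] analyzed completion under a trace norm bound $\|X\|_{\rm tr}\le\tau$ and a label constraint $Xw=y$. Their Theorem 1 gives, with high probability, a squared Frobenius error of order
$$\tau^2\mu^2\sqrt{(n+d)/p}\tag{1}$$
once the expected number of observations exceeds $(n+d)\log(n+d)$. Here $\mu^2$ bounds the leverage scores of every matrix satisfying the two constraints. We assume a leverage bound only for the target matrix.

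Put $L=\mu^{-2}$ and $K=\max(2,n/L,d/L)$. Then (1) has order $\tau^2\sqrt{K/(pL)}$, so it is informative only when $pL\gtrsim K$. The labels do not appear in the rate.

In this paper, we give matching upper and lower bounds that already apply when $pL\ge C\log K$. Entries are noiseless and uniformly sampled. The $q<r$ labels are real values produced by hidden Gaussian weight vectors. Under the conditions of Theorems 1 and 2, we obtain three conclusions.

- **The optimal error is exponentially small.** Without labels, the minimax expected error is $(2+o(1))\tau^2(1-p)^L$ as $pL\to\infty$.
- **The value of labels depends on the shape of the matrix.** If rows and columns have the same leverage bound, labels improve the error by a factor $2+o(1)$. If the bounds are $1/L_1$ and $1/L_2$ with $L_1\ge(q+1)L_2$, as is natural for tall matrices, the exponent of $1-p$ rises from $L_2$ to $(q+1)L_2$.
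- **One label can replace half of the entries.** Let $\mu_0\ge2$ be the usual normalized incoherence. Fix $q$, and suppose $n\ge(q+1)d$, $\mu_0r=n^{o(1)}$ and $\mu_0r\log n=o(d)$. The threshold for exact recovery is $(1+o(1))\mu_0rn\log n/(q+1)$ entries.

Our estimator searches a nonconvex set, and we do not claim that it runs in polynomial time.

Section 2 discusses earlier work. Section 3 presents the estimator and its analysis, Section 4 proves the lower bounds, and Section 5 concludes. The lemmas are proved in the appendix.

## 2 Related Work

Exact completion of $n\times n$ matrices is understood up to constants. Candès and Tao [2] showed that about $\mu_0rn\log n$ random entries are necessary, because a row may miss a whole block. Our hard instances build on theirs. Hariri [3, 5] and Yan et al. [4] recently attained this order with efficient algorithms. For $\mu_0r=n^{o(1)}$, the case $q=0$ of Theorem 2 shows that the information-theoretic leading constant is $1$.

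Approximate completion is possible with fewer entries [6, 8]. The closest result is due to Gamarnik, Li and Zhang [7]. They reach relative error $\epsilon$ from
$$O\big((\kappa^2\mu_0^2r^4+\mu_0r\log(1/\epsilon))\,n\log(1/\epsilon)\big)$$
entries sampled along random regular graphs, where $\kappa$ is the condition number. Theorem 1 needs $O(\mu_0rn\log(2\mu_0r/\epsilon))$ uniform entries for expected relative error $\epsilon$. Their algorithm, unlike ours, is fast.

Labels have been appended to the feature matrix for transduction [9], and known subspaces have been used as side information [10]. To our knowledge, the effect of labels on the minimax error and on the sharp threshold has not been determined.

Several proof ideas come from elsewhere. Counting polynomial patterns for low-rank prediction goes back to [11]. Encoding a matrix by sparse bases comes from work on the minrank of random graphs [12, 13], and we combine it with Vapnik–Chervonenkis double sampling. Stopping sets are borrowed from coding theory [14]. Lemma 5 is an operator version of a continuous-time argument in network reliability [15].

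## 3 The Proposed Approach

Let $X\in\mathbb R^{n\times d}$ be the feature matrix. Each position belongs to the observed set $\Omega$ independently with probability $p\in(0,1)$, and we put $t=-\log(1-p)\ge p$. Let $\Omega_i$ be the set of columns observed in row $i$, and $\Omega^j$ the set of rows observed in column $j$. The learner also sees $Y=XW$, where the hidden matrix $W\in\mathbb R^{d\times q}$ has independent standard Gaussian entries and is independent of $\Omega$.

**Definition 1.** Let $r,L_1,L_2$ be positive integers with $rL_1\le n$ and $rL_2\le d$. The class $\mathcal M$ consists of the matrices of rank at most $r$, including zero, whose compact SVD $U\Sigma V^\top$ satisfies $\|U_{i,*}\|^2\le1/L_1$ and $\|V_{j,*}\|^2\le1/L_2$ for all $i,j$.

Throughout, $0\le q<r$, $L=\min(L_1,L_2)$ and $K=\max(2,n/L_1,d/L_2)$. Note that $r\le K$. Standard incoherence $\mu_0$ corresponds to $n/L_1=d/L_2=\mu_0r$.

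### 3.1 Supervised matrix completion

The first step finds a matrix that is consistent with the entries and the labels. Let
$$\mathcal F=\{X'\in\mathcal M:\ X'=X\text{ on }\Omega,\ \ Y=X'W'\text{ for some }W'\}.$$
If every observed entry is zero, we return $\widehat X=0$. Otherwise we choose $X'\in\mathcal F$ whose trace norm is at most twice the infimum over $\mathcal F$. The conditions are semialgebraic, so the choice can be made measurably. Since $X\in\mathcal F$, we have $\|X'\|_{\rm tr}\le2\|X\|_{\rm tr}$.

### 3.2 Leave-one-out refitting

The matrix $X'$ may be arbitrary in directions that the data do not determine. The second step refits those directions.

For each row $i$, take as predictors the columns of $X'$ indexed by $\Omega_i$ and the columns of $Y$. Regress every column of $X'$ on these predictors by least squares, using all rows except $i$. The predictions at row $i$ form row $i$ of a matrix $X^{\rm row}$. Define $X^{\rm col}$ by the transposed procedure, without labels. The output is
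$$\widehat X=X^{\rm row}+X^{\rm col}-X'.$$

We will need an explicit formula. Let $X'=U'\Sigma'V'^\top$ be any full-rank factorization, with rows $u'_i$ of $U'$ and $v'_j$ of $V'$. Each predictor has the form $U'c$. Let the columns of $F$ be an orthonormal basis for the span of these vectors $c$. The matrix $G_i=\sum_{l\ne i}u'_lu_l'^\top$ is invertible when $L_1\ge2$, and the normal equations give
$$X^{\rm row}_{ij}=\hat u_i^\top\Sigma'v'_j,\qquad \hat u_i=G_if_i,\qquad f_i=F(F^\top G_iF)^{-1}F^\top u'_i.\tag{2}$$
For the SVD of $X'$ we have $I/2\preceq G_i\preceq I$, so $\|\hat u_i\|\le2/\sqrt{L_1}$. The same holds for columns. Thus, whenever $L\ge2$,
$$|\widehat X_{ij}-X_{ij}|\le 11\,\|X\|_{\rm tr}/\sqrt{L_1L_2}.\tag{3}$$

### 3.3 Theoretical analysis

Let $R_q$ be the infimum, over all possibly randomized estimators, of the worst expected squared Frobenius error on $\{X\in\mathcal M:\|X\|_{\rm tr}\le1\}$. With $c_0=1$ and $c_q=\binom r{q+1}/r^2$ for $q\ge1$, define
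$$\rho_{\rm row}=c_q(1-p)^{(q+1)L_2},\qquad \rho_{\rm col}=(1-p)^{L_1},\qquad \eta=5/L+e^{-tL/2}.$$

**Theorem 1.** *There is an absolute constant $C$ such that the following hold whenever $L\ge C$ and $tL\ge C\log K$.*

*(a) For every $X\in\mathcal M$,*
$$\mathbb E\|\widehat X-X\|_F^2\le(1+\eta)(\rho_{\rm row}+\rho_{\rm col})\|X\|_{\rm tr}^2.$$
*For $q=0$, the trace norm may be replaced by the Frobenius norm.*

*(b) For $q=0$, we have $R_0\ge(1-\eta)(\rho_{\rm row}+\rho_{\rm col})$.*

*(c) For $q\ge1$ and $n\ge2rL_1$, we have $R_q\ge(1-\eta)\max(\rho_{\rm row},\rho_{\rm col})$.*

As $\eta\to0$, the bounds meet when $q=0$ or when one term dominates. They are otherwise within a factor $2+o(1)$. For one label, $c_1=(1-1/r)/2$ is bounded independently of the rank.

The threshold for exact recovery is
$$t_q=\max\left\{\frac{\log\big(n\binom r{q+1}\big)}{(q+1)L_2},\ \frac{\log(dr)}{L_1}\right\}.$$

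**Theorem 2.** *Fix $q\ge0$ and $\epsilon\in(0,1)$. Consider a sequence of problems with $r>q$, $L\to\infty$, $n\ge2rL_1$, $d\ge2rL_2$ and $t_qL\ge C\log K$, where $C$ is a sufficiently large absolute constant.*

*(a) If $t\ge(1+\epsilon)t_q$, then $\inf_{X\in\mathcal M}\Pr(\widehat X=X)\to1$.*

*(b) If $t\le(1-\epsilon)t_q$, then the worst-case probability of exact recovery over $\mathcal M$ tends to $0$ for every estimator.*

Under the assumptions of the third conclusion in Section 1, we have $t_q\sim\mu_0r\log n/((q+1)d)\to0$. At the threshold $p\sim t_q$, which gives the stated number of entries.

To prove the upper bounds, fix a nonzero $X=U\Sigma V^\top\in\mathcal M$ of rank $k$. The case $X=0$ is trivial. Put $\tau=\|X\|_{\rm tr}$, and let $u_i,v_j\in\mathbb R^k$ be the rows of $U,V$. The columns $z_1,\dots,z_q$ of $Z=V^\top W$ are independent standard Gaussian vectors.

The *corank* of a family in $\mathbb R^k$ is the codimension of its span. Almost surely, every subfamily of the $v_j$ with corank at most $q$ spans $\mathbb R^k$ together with $z_1,\dots,z_q$. We work on this event.

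We use a parameter $\delta\in(0,1/50]$ satisfying
$$\delta L\ge1,\qquad tL\ge C_0\log(K/\delta),\tag{4}$$
where $C_0$ is a large absolute constant. Lemmas 1–3 assume (4).

**Lemma 1.** *Let $\mathcal G$ be the event that every matrix in $\mathcal M$ agreeing with $X$ on $\Omega$ differs from $X$ in fewer than $\delta L_1L_2/3$ entries. Then $\Pr(\mathcal G^c)\le2e^{-\delta tL_1L_2/15}$.*

The remaining ambiguity is confined to a few rows and columns.

**Definition 2.** A set $A$ of rows and a set $B$ of columns form a *stopping set* if

- for each $i\in A$, the family $\{v_j:j\in\Omega_i\setminus B\}$ has corank at least $q+1$;
- for each $j\in B$, the family $\{u_i:i\in\Omega^j\setminus A\}$ has corank at least $1$.

It is *$\gamma$-small* if $|A|\le\gamma L_1$ and $|B|\le\gamma L_2$. A row or column is *bad* if it belongs to a $2\delta$-small stopping set.

**Lemma 2.** *On $\mathcal G$, some observed entry is nonzero. Moreover, every $X'\in\mathcal F$ has rank $k$ and admits a factorization $X'=U'\Sigma V'^\top$ with*
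$$Y=U'\Sigma Z,\qquad\|u'_i\|^2\le2/L_1,\qquad\|v'_j\|^2\le2/L_2,$$
*for which $A=\{i:u'_i\ne u_i\}$ and $B=\{j:v'_j\ne v_j\}$ form a $\delta$-small stopping set.*

**Lemma 3.** *Let*
$$\alpha=\binom r{q+1}e^{-(1-5\delta)(q+1)tL_2},\qquad\beta=re^{-(1-5\delta)tL_1}.$$
*A given row is bad with probability at most $\alpha$, and a given column with probability at most $\beta$. Two distinct rows, two distinct columns, or a row and a column are both bad with probability at most $\alpha^2$, $\beta^2$, or $\alpha\beta$, respectively.*

The last lemma bounds the error of refitting with the true second moments. Let $Q_i$ be the orthogonal projector onto the orthogonal complement of $\{\Sigma v_j:j\in\Omega_i\}\cup\{\Sigma z_1,\dots,\Sigma z_q\}$. Define $Q^j$ in the same way from $\{\Sigma u_i:i\in\Omega^j\}$. Put
$$E_{\rm row}=\sum_i\mathbb E\|\Sigma Q_iu_i\|^2,\qquad E_{\rm col}=\sum_j\mathbb E\|\Sigma Q^jv_j\|^2.$$

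**Lemma 4.** *We have $E_{\rm col}\le\rho_{\rm col}\|X\|_F^2$. If $q=0$, then $E_{\rm row}\le\rho_{\rm row}\|X\|_F^2$. If $q\ge1$, then $E_{\rm row}\le(1+r^3e^{-tL_2})\rho_{\rm row}\tau^2$.*

**Proof of Theorem 1(a).** Take $\delta=1/50$. On $\mathcal G$, use the factorization of Lemma 2 in (2).

*Rows and columns that are not bad.* If row $i$ is not bad, then $u'_i=u_i$. Also, $\{v_j:j\in\Omega_i\setminus B\}$ has corank at most $q$, since otherwise $(A\cup\{i\},B)$ would be a $2\delta$-small stopping set. Hence $F$ is square and $X^{\rm row}_{i,*}=X'_{i,*}$. The same reasoning applies to columns. In particular, on $\mathcal G$,
$$\widehat X_{ij}=X_{ij}\quad\text{if neither $i$ nor $j$ is bad}.\tag{5}$$

*Exceptional entries.* Call $(i,j)$ exceptional if one of the following holds:

- $\mathcal G$ fails;
- both $i$ and $j$ are bad;
- $i$ is bad and $\Omega_i$ contains a bad column;
- $j$ is bad and $\Omega^j$ contains a bad row.

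Being bad is a decreasing event in $\Omega$, so conditioning on one entry being observed cannot raise the probability that two indices are bad. By Lemma 3, an entry is exceptional with probability at most
$$\Pr(\mathcal G^c)+(1+pd+pn)\alpha\beta.$$
For these entries we use (3).

*The remaining entries.* Suppose $(i,j)$ is not exceptional and $i$ is bad. The case of bad $j$ is symmetric. Then $\widehat X_{ij}-X_{ij}=(\hat u_i-u_i)^\top\Sigma v_j$.

Since $\Omega_i\cap B=\emptyset$, we have $I-FF^\top=Q_i$. Agreement on entries and labels gives $F^\top u'_i=F^\top u_i$. By (2), it follows that $F^\top\hat u_i=F^\top u_i$ and $Q_if_i=0$. Moreover $G_i\succeq(1-2\delta)I$, so $\|f_i\|\le2/\sqrt{L_1}$.

Write $G_i=I-u_iu_i^\top+\Delta_i$. Lemma 2 gives $\|\Delta_i\|\le2|A\setminus\{i\}|/L_1$, and
$$\hat u_i-u_i=Q_i(G_if_i-u_i)=-(1+u_i^\top f_i)Q_iu_i+Q_i\Delta_if_i.$$
Therefore
$$(\widehat X_{ij}-X_{ij})^2\le\Big(1+\frac2L\Big)^2(v_j^\top\Sigma Q_iu_i)^2+\frac{32\tau^2}{L_1L_2}\cdot\frac{|A\setminus\{i\}|}{L_1}.$$
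All rows in $A$ are bad. By Lemma 3, the expectation of $|A\setminus\{i\}|$ times the indicator of the present case is at most $n\alpha^2$.

*Summation.* Put $a=(q+1)tL_2$, $b=tL_1$ and $\lambda=\min(a,b)\ge tL$. Using $nd\le K^2L_1L_2$ and $pd+pn\le K(a+b)$, we obtain
$$\mathbb E\|\widehat X-X\|_F^2\le\Big(1+\frac2L\Big)^2(E_{\rm row}+E_{\rm col})+O(K^3\tau^2)\big[\Pr(\mathcal G^c)+(1+a+b)\alpha\beta+\alpha^2+\beta^2\big].$$
For large $C$ we have $\alpha\le e^{-0.85a}$, $\beta\le e^{-0.85b}$ and $\Pr(\mathcal G^c)\le2e^{-2b}$. The bracket is therefore $O(e^{-1.6\lambda})$.

Since $\rho_{\rm row}+\rho_{\rm col}\ge K^{-2}e^{-\lambda}$ and $\tau^2\le K\|X\|_F^2$, the second summand is at most
$$O(K^6e^{-0.6tL})(\rho_{\rm row}+\rho_{\rm col})\|X\|_F^2.$$
Lemma 4 and $tL\ge C\log K$ finish the proof. ∎

**Proof of Theorem 2(a).** Take $\delta=\epsilon/50$. We have $t_qL\ge\min\{\log n/(q+1),\log d\}\to\infty$, so (4) eventually holds if $C\ge2C_0$. The argument for (5) applies to this $\delta$. It bounds the failure probability by $\Pr(\mathcal G^c)+n\alpha+d\beta$. All three terms tend to zero, the last two because $(1-5\delta)(1+\epsilon)\ge1+0.8\epsilon$. ∎

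## 4 Lower Bounds

### 4.1 Settings

Let the columns of $V_0\in\mathbb R^{d\times r}$ be the normalized indicators of $r$ disjoint blocks of $L_2$ features. Define $U_0\in\mathbb R^{n\times r}$ likewise, with blocks of $L_1$ instances.

A row *misses* a feature block if none of its entries in that block is observed. Misses are independent and have probability $\theta=e^{-tL_2}$. The probability $\pi$ that a row misses at least $q+1$ blocks satisfies
$$\pi\ge\binom r{q+1}\theta^{q+1}(1-r\theta).\tag{6}$$

We bound worst-case errors from below by averaging over random targets. If a random variable is conditionally symmetric about zero given the data, then no estimate of it has smaller mean squared error than zero does.

### 4.2 Results on reconstruction error

**Proof of Theorem 1(b).** Let $X=xy^\top/\sqrt{L_1L_2}$, where $x$ and $y$ have independent fair signs in their first $L_1$ and $L_2$ coordinates and zeros elsewhere. Then $X\in\mathcal M$ and $\|X\|_{\rm tr}=1$.

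Consider $(i,j)$ in the nonzero block. If row $i$ or column $j$ has no observation in this block, flipping its sign preserves the data and negates $X_{ij}$. Hence
$$R_0\ge(1-p)^{L_1}+(1-p)^{L_2}-(1-p)^{L_1+L_2-1}.$$
The last term is at most $e^{-tL/2}\rho_{\rm col}$. ∎

If $d>L_2$, this bound persists when the learner also sees $Xw$ for the known vector $w=e_d$, because that label is zero. Thus labels need not help without some assumption on the weights.

**Proof of Theorem 1(c).** For the same random target, $y^\top W$ is independent of $(x,y)$. The labels therefore reveal nothing about $y$, and the column signs give $R_q\ge\rho_{\rm col}$.

For the row term, let $H\in\mathbb R^{n\times r}$ have independent rows $h_i$, uniform on the unit sphere. Put $X=HV_0^\top/\sqrt{nr}$, so that $\|X\|_{\rm tr}\le\sqrt r\|X\|_F=1$. Let $\mathcal E_i$ be the event $\sum_{l\ne i}h_lh_l^\top\succeq L_1I$. It implies $X\in\mathcal M$ and is independent of $h_i$.

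We use the following bound [18, Theorems 3.4.6 and 4.6.1]. A matrix with $N\ge r$ independent rows, uniform on the sphere of radius $\sqrt r$ in $\mathbb R^r$, has least singular value at least $\sqrt N-C'(\sqrt r+s)$ with probability at least $1-2e^{-s^2}$, where $C'$ is absolute. Taking $N=n-1\ge1.5rL_1$ and $s=\sqrt{\log L_1}$ gives $\Pr(\mathcal E_i)\ge1-2/L_1$.

If row $i$ misses at least $q+1$ blocks, choose a unit vector $g\in\mathbb R^r$ supported on those blocks and orthogonal to the columns of $V_0^\top W$. The choice depends only on $\Omega$ and $W$. Reflecting $h_i$ in $g^\perp$ preserves its law, the data and $\mathcal E_i$. It negates the component of row $i$ along $V_0g$, whose mean square is $1/(nr^2)$. Every estimator $\widetilde X$ therefore has worst-case risk at least
$$\sum_i\mathbb E\big[\mathbf 1_{\mathcal E_i}\|\widetilde X_{i,*}-X_{i,*}\|^2\big]\ge(1-2/L_1)\,\pi/r^2\ge(1-\eta)\rho_{\rm row},$$
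where the last step uses (6). ∎

### 4.3 Results on exact recovery

**Proof of Theorem 2(b).** Suppose the first term attains the maximum in $t_q$. The full-rank $n\times r$ matrices with all row leverage scores below $1/L_1$ form an open set, which is nonempty because $n\ge2rL_1$. Draw $H$ from a density on this set, and let $X=HV_0^\top\in\mathcal M$.

Condition on $\Omega$ and $W$. If some row misses at least $q+1$ blocks, the data are a linear function of $H$ with a nontrivial kernel. The conditional law of $H$ given the data then has no atoms, so exact recovery has probability zero. By (6) and monotonicity in $\theta$,
$$n\pi\ge\frac n2\binom r{q+1}\min\Big(\theta,\frac1{2r}\Big)^{q+1}\to\infty.$$
The rows are sampled independently, so such a row exists with probability tending to one.

If the second term attains the maximum, take $X=U_0H^\top$, where $H\in\mathbb R^{d\times r}$ is drawn from a density on the analogous open set. Since $dr\,e^{-tL_1}\to\infty$, with probability tending to one some column $j$ has no observation in some instance block $l$. The data are then a function of $H^\top W$ and the entries of $H$ other than $H_{jl}$. The pair $(H,H^\top W)$ has a joint density, so $H_{jl}$ is recovered with probability zero. ∎

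## 5 Conclusion

For noiseless incoherent matrices with $pL\ge C\log K$, the square-root rate in [1] can be replaced by an exponential rate with a matching lower bound. Gaussian linear labels multiply the exponent of the row error by $q+1$ and leave the column error unchanged. We have not determined the exact constant when $q\ge1$ and the two errors are comparable, or the risk below the $\log K$ scale. Efficient algorithms and noisy or binary labels also remain open.

## Appendix: Proofs of the Lemmas

### A.1 Bases that avoid a set of entries

Edmonds' theorem [16] states that a finite family $E$ of vectors of rank $k$ contains $\ell$ disjoint bases if $|E\setminus T|\ge\ell(k-\operatorname{rank}T)$ for every $T\subseteq E$.

Apply it to the rows $u_i$ of the left singular matrix of any $M\in\mathcal M$. If $\Pi$ projects onto the orthogonal complement of $\{u_i:i\in T\}$, then
$$\operatorname{tr}\Pi=\sum_{i\notin T}\|\Pi u_i\|^2\le(n-|T|)/L_1.$$
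Thus $M$ has $L_1$ disjoint row bases, and likewise $L_2$ disjoint column bases. Fix such families, using empty bases if $M=0$. For each row basis $I$ and column basis $J$, the submatrix $M_{IJ}$ is invertible.

For any set $S$ of positions, some pair $(I,J)$ from these families satisfies
$$|S\cap(I\times[d])|\le\frac{3|S|}{L_1},\qquad|S\cap([n]\times J)|\le\frac{3|S|}{L_2},\qquad|S\cap(I\times J)|\le\frac{3|S|}{L_1L_2}.\tag{7}$$
Indeed, for a uniform pair, the three counts multiplied by $L_1$, $L_2$ and $L_1L_2$ have total expectation at most $3|S|$.

### A.2 Proof of Lemma 1

Put $\bar L=\max(L_1,L_2)$ and $s_0=\delta L_1L_2/3$, and fix $s\ge s_0$. Let $\mathcal S$ be the family of sets $S=\operatorname{supp}(X'-X)$ with $X'\in\mathcal M$ and $s\le|S|<2s$. Put $m=\lceil24s/L\rceil$. By (4), we have $8\delta\bar L\le m\le48s/L$ and $ts\ge8$.

*Encoding.* Take such an $X'$, of rank $k'$. Apply (7) to $X$ and $X'$ to obtain $(I,J)$ and $(I',J')$. Let $h=6s/(L_1L_2)$. Changing one entry changes the rank by at most one, so
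$$k'=\operatorname{rank}X'_{I'J'}\le k+h,\qquad\operatorname{rank}X'_{IJ}\ge k-h.$$
Adding at most $2h$ elements of $I'$ to $I$ therefore gives a set $\bar I$ of rows spanning the row space of $X'$. Construct $\bar J$ in the same way. Then $X'_{\bar I\bar J}$ has rank $k'$. The cross $\Gamma=(\bar I\times[d])\cup([n]\times\bar J)$ satisfies
$$|\Gamma|\le2r(n+d)\le4K^2\bar L,\qquad|S\cap\Gamma|\le m.$$

Call $(k',\bar I,\bar J,S\cap\Gamma)$ the *template* of $X'$. The numbers of choices are bounded as follows.

- The rank and the pair $(I,J)$ have at most $(r+1)L_1L_2\le2K(m/\delta)^2$ choices.
- The added indices have at most $((n+1)(d+1))^{2h}\le(2K\bar L)^{m/\bar L}\le(4K)^m$ choices.
- The set $S\cap\Gamma$ has at most $\binom{|\Gamma|+m}m\le(e+eK^2/\delta)^m$ choices.

Hence there are $N_0\le(K/\delta)^{O(m)}$ templates.

Fix a template, and regard the values of $X'$ on $S\cap\Gamma$ as at most $m$ variables. Its other values on $\Gamma$ are fixed entries of $X$. The matrix
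$$\begin{pmatrix}X'_{\bar I\bar J}&X'_{\bar Ij}\\X'_{i\bar J}&X_{ij}\end{pmatrix}$$
has rank $k'$ if $X'_{ij}=X_{ij}$ and rank $k'+1$ otherwise. The sum of the squares of its minors of order $k'+1$ is a polynomial of degree at most $D=4K$ in the variables. It is nonzero at the values given by $X'$ exactly when $(i,j)\in S$.

By [17], a list of $N$ polynomials of degree at most $D$ in $m$ variables has at most $\binom{ND+m}m$ patterns of zero and nonzero values. So the sets in $\mathcal S$ cut out at most $N_0\binom{ND+m}m$ subsets of any list of $N$ positions.

*Double sampling.* Give each position an independent Poisson$(2t)$ number of marks, and color each mark red or blue by a fair coin. The set of positions with a red mark has the law of $\Omega$.

Let $\mathcal B_s$ be the event that some $S\in\mathcal S$ has no red mark. On this event, choose such a set using only the red marks. By Chebyshev's inequality, it has at least $ts/2$ blue marks with conditional probability at least $1/2$. On the other hand, given the uncolored marks, a fixed set of at least $ts/2$ marks is all blue with probability at most $2^{-ts/2}$. Hence
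$$\Pr(\mathcal B_s)\le2N_0\,2^{-ts/2}\,\mathbb E\binom{ND+m}m,\qquad N\sim\text{Poisson}(2tnd).$$
Take $\zeta=\delta/(480K^3)$. Since $nd\le3K^2s/\delta$,
$$\mathbb E\binom{ND+m}m\le\zeta^{-m}\,\mathbb E(1+\zeta)^{ND+m}\le(2/\zeta)^me^{4tnd\zeta D}\le(2/\zeta)^me^{ts/10}.$$
Thus $\Pr(\mathcal B_s)\le(K/\delta)^{O(s/L)}e^{-0.24ts}\le e^{-ts/5}$ by (4). Summing over $s=s_0,2s_0,4s_0,\dots$ gives at most $2e^{-ts_0/5}$. ∎

### A.3 Proof of Lemma 2

The matrix $X$ has a nonzero entry in each of the $L_1L_2$ disjoint submatrices $X_{IJ}$. On $\mathcal G$, it therefore cannot agree with zero on $\Omega$.

Let $X'\in\mathcal F$ and $S=\operatorname{supp}(X'-X)$, so $|S|<\delta L_1L_2/3$. Apply (7) to both matrices. The set $S$ avoids $I\times J$ and $I'\times J'$, so the two ranks are equal. Define
$$U'=X'_{*,J}(\Sigma V_J^\top)^{-1},\qquad V'^\top=(U_I\Sigma)^{-1}X'_{I,*}.$$
Then $U'\Sigma V'^\top=X'_{*,J}(X'_{IJ})^{-1}X'_{I,*}=X'$.

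We have $u'_i=u_i$ unless $S$ meets $\{i\}\times J$. Hence $|A|\le\delta L_1$ by (7), and similarly $|B|\le\delta L_2$. Feasibility gives $Y=U'\Sigma Z'$ for some $Z'$. Restricting to the rows $I$, where $U'_I=U_I$ is invertible, gives $Z'=Z$.

For $i\in A$, the nonzero vector $\Sigma(u'_i-u_i)$ is orthogonal to every $z_l$ and to every $v_j$ with $j\in\Omega_i\setminus B$. These $v_j$ must have corank at least $q+1$. For $j\in B$, the nonzero vector $\Sigma(v'_j-v_j)$ is orthogonal to every $u_i$ with $i\in\Omega^j\setminus A$. So $(A,B)$ is a stopping set.

Finally, put $G=U'^\top U'$. The leverage bound for $X'$ gives $u'_iu_i'^\top\preceq G/L_1$. Summing over $A$ yields $G\preceq I+\delta G$, so $G\preceq2I$ and $\|u'_i\|^2\le2/L_1$. The bound on $v'_j$ is symmetric. ∎

### A.4 The unobserved subspace

We write $\Lambda^mM$ for the $m$-th exterior power of a matrix $M$, whose entries are its minors of order $m$.

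**Lemma 5.** *Let $x_1,\dots,x_N\in\mathbb R^k$ have norm at most $1$ and satisfy $\sum_jx_jx_j^\top\succeq\ell I$. Select each independently with probability $1-e^{-t}$, and let $\Pi$ project onto the orthogonal complement of the selected vectors. Then, for $1\le m\le k$,*
$$\mathbb E\,\Lambda^m\Pi\preceq e^{-mt\ell}I,\qquad\Pr(\operatorname{rank}\Pi\ge m)\le\binom kme^{-mt\ell}.$$

**Proof.** Select each vector at an independent exponential time of rate one, and let $\Pi_s$ be the projector at time $s$. If $\Pi_sx_j\ne0$, then $x_j$ is still unselected. Selecting it replaces $\Pi_s$ by $\Pi_s-g_jg_j^\top$, where $g_j=\Pi_sx_j/\|\Pi_sx_j\|$. Summing over these $j$,
$$\sum_jg_jg_j^\top\succeq\sum_j\Pi_sx_jx_j^\top\Pi_s\succeq\ell\,\Pi_s.$$

For a symmetric operator $T$ on the range of $\Pi_s$, define $\mathcal D(T)$ on the $m$-th exterior power of that range by
$$\mathcal D(T)(y_1\wedge\dots\wedge y_m)=\sum_ly_1\wedge\dots\wedge Ty_l\wedge\dots\wedge y_m,$$
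and extend it by zero on the orthogonal complement. This operator is linear in $T$. On the exterior power of the range, its eigenvalues are the sums of $m$ eigenvalues of $T$.

In an orthonormal basis containing $g_j$, one sees that $\Lambda^m\Pi_s-\Lambda^m(\Pi_s-g_jg_j^\top)=\mathcal D(g_jg_j^\top)$. Therefore
$$\frac d{ds}\mathbb E\,\Lambda^m\Pi_s=-\mathbb E\,\mathcal D\Big(\sum_jg_jg_j^\top\Big)\preceq-m\ell\,\mathbb E\,\Lambda^m\Pi_s.$$
Integration proves the first claim. Taking traces proves the second, since $\operatorname{tr}\Lambda^m\Pi=\binom{\operatorname{rank}\Pi}m$. ∎

### A.5 Proof of Lemma 3

Call the one or two given indices *roots*. A union of stopping sets is a stopping set, so bad roots lie in a common $4\delta$-small stopping set $(A,B)$. Discard the vertices that are not connected to a root in the bipartite graph $\Omega\cap(A\times B)$. What remains is still a stopping set. It has a spanning forest of observed edges with exactly one root in each tree.

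Fix a candidate forest with vertex set $(A,B)$ of this size. Its edges, its row conditions and its column conditions depend on pairwise disjoint sets of entries. Apply Lemma 5 to the vectors $\sqrt{L_2}\,v_j$ with $j\notin B$, taking $\ell=L_2-|B|$, and similarly to the $u_i$. Each row condition and each column condition has probability at most
$$\alpha_0=\binom r{q+1}e^{-(1-4\delta)(q+1)tL_2}\qquad\text{and}\qquad\beta_0=re^{-(1-4\delta)tL_1},$$
respectively. The forest thus occurs with probability at most its *weight* $p^{\#\text{edges}}\alpha_0^{|A|}\beta_0^{|B|}$.

Let $x_h$ and $y_h$ be the total weights of all trees of depth at most $h$ rooted at a given row and at a given column. Ignoring the requirement that subtrees be disjoint gives
$$x_0=\alpha_0,\quad y_0=\beta_0,\quad x_{h+1}\le\alpha_0(1+py_h)^d,\quad y_{h+1}\le\beta_0(1+px_h)^n.$$
By (4), both $K\alpha$ and $K\beta$ are at most $\delta$. Hence $pd\beta\le\delta tL_2$ and $pn\alpha\le\delta tL_1$. Induction gives $x_h\le\alpha$ and $y_h\le\beta$. The total weight of the forests is at most the product of these bounds over the roots. ∎

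### A.6 Proof of Lemma 4

The $Q_i$ are identically distributed and $\sum_iu_iu_i^\top=I$. Thus $E_{\rm row}=\mathbb E\|\Sigma Q\|_F^2$ with $Q=Q_1$. Let $\mathcal N$ be the orthogonal complement of $\{v_j:j\in\Omega_1\}$, with projector $\Pi$. Lemma 5 applies with $\ell=L_2$.

If $q=0$, the matrix $\Sigma Q\Sigma$ has range $\mathcal N$ and is at most $\Sigma^2$. It is therefore at most $\Pi\Sigma^2\Pi$, and
$$E_{\rm row}\le\operatorname{tr}(\Sigma^2\,\mathbb E\Pi)\le e^{-tL_2}\|X\|_F^2.$$
Transposing gives the bound on $E_{\rm col}$.

Now let $m=q+1\ge2$ and $\pi_m=\binom rme^{-mtL_2}$. If $\dim\mathcal N<m$, then $Q=0$.

If $\dim\mathcal N=m$, the vectors in $\mathcal N$ orthogonal to all $z_l$ form a line. Given $\Omega_1$, this line is spanned by a uniform unit vector $g\in\mathcal N$. The range of $Q$ is spanned by $\Sigma^{-1}g$, so $\|\Sigma Q\|_F=1/\|\Sigma^{-1}g\|$.

Let $\xi$ be the wedge product of an orthonormal basis of $\mathcal N$. Computing the volume of the ellipsoid $\{x\in\mathcal N:\|\Sigma^{-1}x\|\le1\}$ in polar coordinates, and then applying Jensen's inequality, gives
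$$\mathbb E_g\|\Sigma^{-1}g\|^{-m}=\langle\xi,(\Lambda^m\Sigma)^{-2}\xi\rangle^{-1/2}\le\langle\xi,(\Lambda^m\Sigma)\xi\rangle=\operatorname{tr}(\Lambda^m\Sigma\cdot\Lambda^m\Pi).$$
Lemma 5 and Maclaurin's inequality for the singular values, padded with zeros to length $r$, now yield
$$\mathbb E\big[\|\Sigma Q\|_F^m\mathbf 1_{\dim\mathcal N=m}\big]\le e^{-mtL_2}\operatorname{tr}\Lambda^m\Sigma\le\pi_m(\tau/r)^m.$$
Since $\Pr(\dim\mathcal N=m)\le\pi_m$, Hölder's inequality gives
$$\mathbb E\big[\|\Sigma Q\|_F^2\mathbf 1_{\dim\mathcal N=m}\big]\le\pi_m\tau^2/r^2=\rho_{\rm row}\tau^2.$$

Finally, Lemma 5 gives $\Pr(\dim\mathcal N>m)\le re^{-tL_2}\pi_m$, and always $\|\Sigma Q\|_F\le\tau$. This case contributes at most $r^3e^{-tL_2}\rho_{\rm row}\tau^2$. ∎
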